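# Testing Runs Instead of Steps: Stochastic Curve Searches Keep the Best Linear Rate on Interpolating PL Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic curve searches are meant to make aggressive momentum updates safe without slowing them down. Their known guarantee is sublinear and requires a small initial step. We show that the goal can be reached by testing runs of iterations on fresh samples and keeping one checkpoint.

Consider smooth nonnegative losses satisfying interpolation, the Polyak–Łojasiewicz (PL) condition and strong growth with constant $\rho$. Our search uses single-sample gradients and $m$ trial steps, beginning with the unit step. If one of them contracts the expected loss as $Ae^{-\lambda k}$ from every starting point, then
$$O\Big(\lambda^{-1}\big[\log(1/\epsilon)+m\log(Am/\delta)\big]+m\rho\log(m/\delta)\Big)$$
samples give relative accuracy $\epsilon$ with probability $1-\delta$, without knowledge of $A$, $\lambda$ or $\rho$. For arbitrary proposed updates and any sufficiently large scale of the curve, logarithmically many trial steps include one with the rate of tuned SGD, up to a constant.

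An anytime version loses nothing in the exponent. Applied to the heavy-ball family, with locally Lipschitz Hessians, it converges almost surely at least as fast as the best-tuned linearized heavy-ball method at its limit point.

Without PL or interpolation, a second search matches the stationarity complexity of tuned SGD up to a term logarithmic in the initial stepsize. It requires a per-sample gradient growth bound and a constant-factor upper estimate of the initial loss. We also prove two lower bounds, for black-box selection and for tests without memory.

## 1 Introduction

Supervised training leads to finite-sum problems
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
with nonconvex terms and very large $N$. When the model can fit all the data and the PL condition holds, stochastic gradient descent (SGD) converges linearly, provided that its stepsize is tuned to constants that are rarely known (Vaswani et al., 2019a). Momentum (Polyak, 1964) can be much faster, but it adds parameters and can diverge.

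Stochastic line searches address the tuning problem by checking each step on the current mini-batch (Vaswani et al., 2019b; Galli et al., 2023). They have been combined with momentum by Lapucci & Pucci (2026) and J. Zhang et al. (2026), among others. Building on Donnini et al. (2025), Anonymous (n.d.) introduced the stochastic curve search (SCS). It tries an arbitrary update first, and then backtracks along a parabola tangent to the negative stochastic gradient.

That paper leaves two questions open. Its convergence theorem needs a small initial step, which excludes the update that SCS was designed to try (Remark 3 there). It also obtains no linear rate under PL, and shows that the argument of Galli et al. (2023) for line searches covers only condition numbers below four (Remark 4 there). Behind both lies a more basic question: *can a safeguard that sees only sampled losses make every optimizer converge, and still keep the speed of a good one?*

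Existing tools answer parts of it. The guard of Prémont-Schwarz et al. (2022) falls back on SGD with a stepsize set from the smoothness constant. Paquette & Scheinberg (2020) require estimates of prescribed accuracy at every step. Attia & Koren (2024) and Khaled & Jin (2024) match tuned SGD on nonconvex problems by trying a grid of stepsizes and validating the results, which multiplies the cost by logarithmic factors. Grid searches over restart schedules pay a similar price (Roulet & d'Aspremont, 2020).

We give a positive answer for interpolating PL problems. We keep the parabola of SCS and change the test.

- **Losses inherit strong growth** (Lemma 1). A loss can be certified up to a factor of two with $O(\rho)$ samples, whatever the condition number.
- **The cost of searching is additive** (Theorem 1). Trying $m$ steps adds a term to $\log(1/\epsilon)$ instead of multiplying it. This gives the rate of tuned SGD for arbitrary proposals, and the rate of the proposal when that is better.
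- **No exponent is lost asymptotically** (Theorem 2). For heavy ball, the comparison is with the best almost sure local rate over all learning rates and momentum parameters.
- **Unit initial steps are also safe without PL** (Theorem 3), with a different run-level test.

These results answer the two questions above for modified acceptance tests. We make no claim about the original same-batch test.

Several ingredients have precedents. Returning to a checkpoint after unchecked steps is the watchdog technique of Chamberlain et al. (1982). Surjanovic et al. (2025) compare learning rates over episodes. W. Zhang et al. (2026) show that in-sample feedback can mislead stepsize adaptation. Our selection argument is related to switching control (Morse et al., 1992) and regret balancing (Abbasi-Yadkori et al., 2020). Storing the noisy value of an accepted point is borrowed from pseudo-marginal sampling (Andrieu & Roberts, 2009).

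Section 2 fixes the setting. Section 3 presents the searches and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, every $f_i$ is nonnegative and $L$-smooth, so $\|\nabla f_i\|^2\le 2Lf_i$ and $\|\nabla f\|^2\le 2Lf$. A *sample* is an index drawn uniformly and independently of the past. Mini-batches are covered by regarding each batch as one component.

**Assumption 1.** *We have $\min f=0$, and there are $\mu>0$ and $\rho\ge1$ such that, for all $x$,*
$$\|\nabla f(x)\|^2\ge 2\mu f(x),\qquad \mathbb E_i\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2 .$$

These are interpolation with common optimal value zero, the PL condition, and the strong growth condition (SGC). The first two imply the third with $\rho=\kappa:=L/\mu$, although $\rho$ can be much smaller. The PL condition also implies (Karimi et al., 2016)
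$$f(x)\ge\tfrac\mu2\operatorname{dist}(x,\arg\min f)^2.\tag{2}$$
Under Assumption 1, SGD with stepsize $1/(\rho L)$ contracts the expected loss by $1-1/(\rho\kappa)$ per iteration (Vaswani et al., 2019a). We call this the rate of tuned SGD.

Given a point $y^k$, a sample gradient $g_k$ at $y^k$, a proposed update $s_k$ and a scale $\tau>0$, the curve of SCS is
$$\gamma_k(t)=y^k-t\tau g_k+t^2(s_k+\tau g_k),\qquad t\in[0,1].\tag{3}$$
The proposal may depend on $f$, on the past and on the current sample. It is *clipped* if it has been shortened, when necessary, so that $\|s_k\|\le\tau\|g_k\|$. We write
$$\Lambda=L+4/\tau .$$
No upper bound is placed on $\tau$, and $\Lambda\le5L$ for every $\tau\ge1/L$.

**Definition 1.** *A candidate is an iterative rule that can be started at any point $x$ and uses one sample gradient per iteration. Its iterates $y^0=x,y^1,\dots$ form a run. For $A\ge1$ and $\lambda>0$, the candidate is $(A,\lambda)$-contractive if every run satisfies*
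$$\mathbb E[f(y^k)]\le Ae^{-\lambda k}f(x)\qquad\text{for all }k,$$
*conditionally on the history before the run.*

Momentum buffers are cleared when a run starts. The constant $A$ allows the non-monotone transients that are typical of momentum.

## 3 Curve searches on runs

The *backtracking list* of length $m$ consists of the candidates
$$y^{k+1}=\gamma_k(2^{1-j}),\qquad j=1,\dots,m,$$
with proposals clipped for $j\ge2$. Its first member is the proposed optimizer, unchanged. The search below accepts this list or any other.

**Algorithm 1.** The inputs are $x^0$, a list of $m\ge2$ candidates, an integer $r\ge2$ and a run length $M$. Each evaluation $\hat f(y)$ averages $b=\lceil M/r\rceil$ fresh sample losses at $y$.

Set $x=x^0$ and $C=\hat f(x)$. For $p=1,\dots,rm$:

1. If $p\le m$, let $j=p$. Otherwise let $j$ minimize the stored ratio $w_j$.
2. Run candidate $j$ for $M$ iterations from $x$. Let $y$ be the last point and $F=\hat f(y)$.
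3. Set $w_j=\min\{1,F/C\}$, or $w_j=0$ if $C=0$.
4. If $F<C$, set $x=y$ and $C=F$.

Return the checkpoint $x$.

The search thus backtracks once through the list, and then always uses the candidate whose latest run was best. It computes $K=rmM$ sample gradients and $(rm+1)b$ sample losses, roughly $K/r$.

### 3.1 Theoretical analysis

The dangerous error is to underestimate the loss at a trial point, which may lie arbitrarily far from the checkpoint. Smoothness and (2) give $f_i\le\kappa f$, which suggests test batches of order $\kappa$. The next lemma replaces $\kappa$ by $\rho$.

**Lemma 1.** *Under Assumption 1, for every $x$,*
$$\mathbb E_i[f_i(x)^2]\le\rho f(x)^2,\qquad \mathbb P\big(\hat f(x)<f(x)/2\big)\le e^{-b/(8\rho)}.$$

*Proof.* Let $z'(v)=-\nabla f(z(v))$ with $z(0)=x$. The PL condition gives $f(z(v))\to0$, and hence $f_i(z(v))\to0$ for every $i$. Therefore
$$f_i(x)=\int_0^\infty\nabla f_i(z(v))^\top\nabla f(z(v))\,dv .$$
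By Minkowski's inequality and the SGC,
$$\big(\mathbb E_i f_i(x)^2\big)^{1/2}\le\sqrt\rho\int_0^\infty\|\nabla f(z(v))\|^2dv=\sqrt\rho\,f(x).$$

The second claim is trivial if $f(x)=0$. Otherwise we use the standard lower-tail argument for nonnegative variables (Maurer, 2003). For $X=f_i(x)/f(x)$ and $\theta\ge0$, we have $\mathbb Ee^{-\theta X}\le e^{-\theta+\theta^2\rho/2}$. Chernoff's bound with $\theta=1/(2\rho)$ gives the result. □

Next, small steps along the curve behave like SGD, whatever is proposed.

**Lemma 2.** *Let $s_k$ be clipped, $\alpha=t\tau$ and $d=\gamma_k(t)-y^k$. Then*
$$\|d\|\le\alpha\|g_k\|,\qquad\|d+\alpha g_k\|\le2t\alpha\|g_k\|.\tag{4}$$
*If $t$ is fixed, $\mathbb E_k\|g_k\|^2\le\bar\rho\|\nabla f(y^k)\|^2$ with $\bar\rho\ge1$, and $\alpha\le1/(\bar\rho\Lambda)$, then*
$$\mathbb E_k f(\gamma_k(t))\le f(y^k)-\tfrac\alpha2\|\nabla f(y^k)\|^2,\tag{5}$$
*where $\mathbb E_k$ conditions on the history before the current sample.*

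*Proof.* The bounds (4) follow from $d=-t(1-t)\tau g_k+t^2s_k$. With smoothness, they give
$$\mathbb E_kf(\gamma_k(t))-f(y^k)\le\Big(-\alpha+\frac{2\alpha^2\sqrt{\bar\rho}}\tau+\frac{L\alpha^2\bar\rho}2\Big)\|\nabla f(y^k)\|^2 .$$
The bracket is at most $-\alpha+\alpha^2\bar\rho\Lambda/2\le-\alpha/2$. □

The selection rule has a deterministic property that needs only one reliable candidate.

**Lemma 3.** *Let $\vartheta>0$. If every run of some candidate ends with $F\le\vartheta C$, then the final value of $C$ is at most $\vartheta^{rm-m+1}$ times its initial value.*

*Proof.* Each run multiplies $C$ by the ratio it records, which is at most one. We may therefore assume $\vartheta<1$. After the first $m$ runs, the smallest stored ratio is always at most $\vartheta$. A candidate that records a ratio above $\vartheta$ is thus never selected again. Hence at most $m-1$ runs record such a ratio. □

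**Theorem 1.** *Let Assumption 1 hold and let one of the $m$ candidates be $(A,\lambda)$-contractive, the others being arbitrary. Let $\delta\in(0,1)$ and $u=2(rm+1)/\delta$, and suppose $K\ge8r^2m\rho\log u$. With probability at least $1-\delta$, every checkpoint has loss at most $2uf(x^0)$, and the output satisfies*
$$f(x)\le(2Au)^{rm}\,e^{-(1-1/r)\lambda K}f(x^0).\tag{6}$$

*Proof.* The condition on $K$ gives $b\ge8\rho\log u$. We require the following.

- Each of the $rm+1$ estimates is at least half the true loss.
- The initial estimate is at most $uf(x^0)$.
- Each run of the contractive candidate ends with $F\le uAe^{-\lambda M}f(x)$, where $x$ is its starting checkpoint.

There are at most $2(rm+1)$ requirements. Each fails with conditional probability at most $1/u$, by Lemma 1 or Markov's inequality. So all hold with probability at least $1-\delta$.

On this event $f(x)\le2C$ at all times, because $C$ is an estimate made at the current checkpoint. Since $C$ never increases, the first claim follows. Moreover, Lemma 3 applies with $\vartheta=2Aue^{-\lambda M}$, so the output satisfies
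$$f(x)\le2u\,(2Au)^{rm-m+1}e^{-\lambda M(rm-m+1)}f(x^0).$$
As $m\ge2$ and $A\ge1$, this implies (6). □

**Corollary 1.** *Let Assumption 1 hold. Apply Algorithm 1 to the backtracking list with $r=2$, and let $u=(4m+2)/\delta$ and $\epsilon\in(0,1)$. The output satisfies $f(x)\le\epsilon f(x^0)$ with probability at least $1-\delta$ in each of the following cases.*

*(i) The proposals are arbitrary, $m\ge1+\log_2(\rho\tau\Lambda)$, and*
$$K\ge\frac{4\rho\Lambda}\mu\Big(\log\frac1\epsilon+8m\log(2u)\Big).$$

*(ii) Some member of the list, for instance the proposed optimizer, is $(A,\lambda)$-contractive, and*
$$K\ge\frac2\lambda\Big(\log\frac1\epsilon+2m\log(2Au)\Big)+32m\rho\log u .$$

*Proof.* Case (ii) follows from (6). In case (i), since $\tau\Lambda>4$, the list contains a step $t<1$ with $1/(2\rho\Lambda)<t\tau\le1/(\rho\Lambda)$. By (5) and the PL condition, this candidate is $(1,\mu/(2\rho\Lambda))$-contractive. Theorem 1 applies because $\Lambda\ge\mu$. □

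**Remark 1.** The condition number is unrestricted, and the initial stepsize enters only through the logarithmic requirement on $m$. A grid search that gives each candidate its own full run has leading term $m\lambda^{-1}\log(1/\epsilon)$. Theorem 1 replaces this factor $m$ by $r/(r-1)$.

### 3.2 Attaining the exact exponent

The *anytime search* takes an infinite list of candidates. In phase $q=2,3,\dots$, it applies Algorithm 1 to the first $q$ of them, with $r=q$ and $M=q^2$, starting from the previous output. It has no numerical inputs. Let $x(k)$ be its checkpoint after $k$ samples, counting those used for tests as well as those used for gradients.

Our main example is the heavy-ball family
$$y^{k+1}=y^k-\eta g_k+\beta(y^k-y^{k-1}),\qquad y^{-1}=y^0,\quad\eta>0,\quad0\le\beta<1.\tag{7}$$
This family is closed under unclipped backtracking along (3): a fixed step $t$ turns $(\eta,\beta)$ into $(t(1-t)\tau+t^2\eta,\ t^2\beta)$.

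Suppose the $f_i$ are twice continuously differentiable. At a minimizer $\bar x$, let $H_i=\nabla^2f_i(\bar x)$, and let $Q$ be the orthogonal projector onto the range of $\nabla^2f(\bar x)$. On that range, the linearization of (7) is governed by the matrices
$$T_i=\begin{pmatrix}(1+\beta)Q-\eta H_i&-\beta Q\\ Q&0\end{pmatrix}.$$
Write $T^{(k)}=T_{i_k}\cdots T_{i_1}$ for a product over independent samples, and set
$$\chi(\eta,\beta;\bar x)=\inf_{k\ge1}\frac1k\mathbb E\log\|T^{(k)}\|\in[-\infty,\infty).$$
This is the top Lyapunov exponent, the almost sure limit of $k^{-1}\log\|T^{(k)}\|$ (Furstenberg & Kesten, 1960). Since the loss is locally quadratic, the corresponding exponent for the loss is $2\chi$.

**Theorem 2.** *Let Assumption 1 hold, and start the anytime search at any point.*

*(i) If the list contains an $(A,\lambda)$-contractive candidate, then almost surely*
$$\limsup_{k\to\infty}\frac1k\log f(x(k))\le-\lambda .$$

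*(ii) Suppose the $f_i$ have locally Lipschitz Hessians. Let the list enumerate the methods (7) with rational parameters, in such a way that the $j$-th has $\eta\le j$. Then almost surely $x(k)$ converges to a minimizer $x^\infty$, and*
$$\limsup_{k\to\infty}\frac1k\log f(x(k))\le2\inf_{\eta>0,\ 0\le\beta<1}\chi(\eta,\beta;x^\infty).$$

*Proof.* See Appendix A. □

**Remark 2.** Part (ii) needs neither convexity nor isolated minimizers. The best parameters may depend on which minimizer is reached, and need not give a globally convergent method. For $N=1$, the right-hand side is Polyak's accelerated exponent, which Kassing & Weissmann (2024) obtain locally under PL with tuned parameters.

**Remark 3.** Suppose $f$ is also $\mu$-strongly convex. Vaswani et al. (2019a, Theorem 2) show that accelerated SGD, tuned from valid constants $(\mu,L,\rho)$, is $(A,\lambda)$-contractive with an absolute constant $A$ and $\lambda=1/(\rho\sqrt\kappa)$. By Corollary 1(ii), safeguarding it costs $O(\rho\sqrt\kappa\,[\log(1/\epsilon)+m\log(m/\delta)])$ samples in total. Lemma 1 is what avoids an extra term of order $\kappa$ here. If we list this method for all rational triples, Theorem 2(i) gives the exponent $1/(\rho\sqrt\kappa)$ with none of the three constants known.

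### 3.3 The general nonconvex case

We now drop Assumption 1 and allow additive noise.

**Assumption 2.** *There are $\rho\ge1$ and $\sigma\ge0$ such that $\|\nabla f_i(x)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$ for all $i$ and $x$.*

For $\sigma=0$ this is the maximal strong growth condition underlying the analysis of Anonymous (n.d.). Ratios of losses no longer measure progress. We instead add up the second-order errors of a run, and backtrack when they exceed a budget.

**Algorithm 2.** The inputs are $x^0$, $\tau>0$ and $D>0$. For $t=1,\frac12,\frac14,\dots$, set $\alpha=t\tau$, $y=x^0$ and $S=0$, and repeat:

1. Draw a sample gradient $g$ at $y$ and obtain a clipped proposal. Let $d=\gamma(t)-y$, with $\gamma$ as in (3).
2. Draw an independent sample $i'$ and add to $S$ the quantity
$$R=\big[f_{i'}(y+d)-f_{i'}(y)-\nabla f_{i'}(y)^\top d\big]_++4t^2\alpha\|g\|^2 .$$
3. If $S>D$ or $\alpha\|g\|^2>D$, abandon the run and pass to the next $t$. Otherwise set $y=y+d$.

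An iteration uses two sample gradients and two sample losses.

**Theorem 3.** *Let Assumption 2 hold and $D\ge f(x^0)$. For $\epsilon>0$, let $K_\epsilon$ be the total number of iterations performed before the current point first satisfies $\|\nabla f(y)\|\le\epsilon$, and let $\bar\rho=\rho+\sigma^2/\epsilon^2$. For arbitrary clipped proposals,*
$$\mathbb E K_\epsilon\le\frac{\Lambda D}{\epsilon^2}\Big(768\,\bar\rho+12\sqrt{\bar\rho}\,\big[7+\log_2(\bar\rho\tau\Lambda)\big]\Big).$$

*Proof.* See Appendix B. □

**Remark 4.** For $\tau\ge1/L$ and $D=O(f(x^0))$, the bound is
$$O\Big(Lf(x^0)\,\epsilon^{-2}\big[\bar\rho+\sqrt{\bar\rho}\log(2+\tau L)\big]\Big).$$
The first term is the usual bound for tuned SGD (Ghadimi & Lan, 2013; Vaswani et al., 2019a), with zero as the lower bound on $f$. It dominates once $\bar\rho\ge\log^2(2+\tau L)$. The algorithm uses none of $L,\rho,\sigma,\epsilon$. As in Paquette & Scheinberg (2020), the theorem bounds a hitting time and does not supply a stopping test.

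## 4 Lower bounds

We first show that the additive term in Theorem 1 is needed for general lists. A *selector* is any randomized procedure that can start, suspend and resume runs from points already generated. It sees these points with their losses and gradients, has no other information on the candidates, and outputs one of the points.

**Proposition 1.** *Let $f(x)=x^2/2$, $x^0=1$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Suppose a selector using at most $K$ iterations reaches relative accuracy $\epsilon$ with probability at least $1-\delta$, for every list of $m$ candidates that contains an $(A,\lambda)$-contractive one. Then*
$$K\ge\frac1\lambda\max\Big\{\log\frac1\epsilon,\ \frac m2\log\frac A{2\delta}\Big\}.$$

*Proof.* See Appendix C. □

For $\lambda\le1/\rho$ and $\delta\le\min\{1/4,1/m\}$, this matches Theorem 1 with $r=2$ up to an absolute constant.

The second bound explains why we test long runs. An *isolated test* receives two points $x,y$ and $b$ freshly sampled component functions, and accepts or rejects $y$. It may be randomized and may know $L,\mu,\rho$, but it has no memory.

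**Proposition 2.** *Let $\rho\ge8$ be an integer, $\kappa\ge\rho$, $\lambda=1/(\rho\kappa)$ and $\lambda M\le1/20$. Suppose that, on every problem satisfying Assumption 1 with these constants, an isolated test accepts with probability at least $3/4$ whenever $f(y)\le e^{-\lambda M}f(x)$. Consider the method that moves to $y$ on acceptance, and otherwise takes $M$ SGD steps of size $1/(\rho L)$ on fresh samples. If*
$$b\le\frac{\rho}{3200\,\lambda^2M^2},$$
*then there are a one-dimensional convex problem in this class and unclipped proposals for which the loss tends to infinity almost surely.*

*Proof.* See Appendix C. □

For $M=1$, a safe test of this kind needs $\Omega(\rho^3\kappa^2)$ samples per step. Algorithm 1 uses about $1/r$ test samples per step.

## 5 Conclusions

On interpolating PL problems, a curve search can make arbitrary updates safe while keeping the best linear rate among its candidates. The cost of searching is additive at finite accuracy and disappears from the asymptotic exponent. A related search handles general nonconvex losses from a unit initial step.

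Both searches return to a stored point, and Algorithm 1 relies on the optimal loss being zero. Theorem 2 is asymptotic, and we have not studied numerical performance. It remains open whether the structure of the backtracking list allows a smaller additive term than the one Proposition 1 forces for general lists.

## References

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. Preprint, 2020.

C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.

Anonymous. Safely exploring large momentum steps with stochastic curve searches. Manuscript under review, n.d.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.

R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Mathematical Programming Study*, 1982.

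F. Donnini, M. Lapucci, and P. Mansueto. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705, 2025.

H. Furstenberg and H. Kesten. Products of random matrices. *Annals of Mathematical Statistics*, 1960.

L. Galli, H. Rauhut, and M. Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. *NeurIPS*, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint, 2024.

A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.

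M. Lapucci and D. Pucci. Effectively leveraging momentum terms in stochastic line search frameworks for fast optimization of finite-sum problems. *Computational Optimization and Applications*, 2026.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 2003.

A. S. Morse, D. Q. Mayne, and G. C. Goodwin. Applications of hysteresis switching in parameter adaptive control. *IEEE Transactions on Automatic Control*, 1992.

C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization*, 2020.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

I. Prémont-Schwarz, J. Vítků, and J. Feyereisl. A simple guard for learned optimizers. arXiv:2201.12426, 2022.

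V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 2020.

N. Surjanovic, A. Bouchard-Côté, and T. Campbell. AutoSGD: Automatic learning rate selection for stochastic gradient descent. Preprint, 2025.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019a.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019b.

J. Zhang, Q. Shi, and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

W. Zhang, W. Gao, Y. Ye, and M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## A Proof of Theorem 2

**Part (i).** Let $x_q$ be the checkpoint at the start of phase $q$. Apply Theorem 1 conditionally on the past, with $K=q^4$ and $\delta_q=2(q^2+1)/q^4$, so that $u=q^4$. Its hypotheses hold for all large $q$, and $\sum_q\delta_q<\infty$. By Borel–Cantelli, almost surely, for all large $q$,
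$$f(x_{q+1})\le(2Aq^4)^{q^2}e^{-\lambda(q^4-q^3)}f(x_q),\tag{8}$$
and every checkpoint of phase $q$ has loss at most $2q^4f(x_q)$.

Multiplying these inequalities shows that every checkpoint $x$ of phase $q$ satisfies
$$\log f(x)\le-\lambda q^5/5+O(q^4),\tag{9}$$
with a random implied constant. Phase $q$ uses $q^4+O(q^3)$ samples, so $k=q^5/5+O(q^4)$ during that phase. This proves (i).

**Part (ii).** Late runs are very short compared with the progress already made, and this will let us linearize an entire run at once.

*Step 1: the checkpoints converge.* The list contains SGD with a rational stepsize $\eta\le1/(\rho L)$, which is $(1,\eta\mu)$-contractive. Thus (9) holds with some positive rate.

For a run starting at $x$, choose measurably a nearest minimizer $\bar x$, and put $e_k=y^k-\bar x$. Every $f_i$ is minimized at $\bar x$, so $\|g_k\|\le L\|e_k\|$. From (7),
$$\|e_k\|\le(3+\eta L)^k\|e_0\|.\tag{10}$$
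In phase $q$ we have $\eta\le q$ and $k\le q^2$, so this factor is $e^{O(q^2\log q)}$. By (2) and (9), there is $c>0$ such that, almost surely, all runs in all late phases satisfy
$$\max_{k\le M}\|e_k\|\le e^{-cq^5}.\tag{11}$$
The checkpoint therefore moves by at most $2q^2e^{-cq^5}$ in phase $q$. Hence it converges to a minimizer $x^\infty$, and so do the points $\bar x$.

*Step 2: continuity of the linearization.* At a minimizer, each $H_i$ is positive semidefinite. The kernel of their mean $H$ is thus contained in the kernel of each $H_i$, which gives $H_i=QH_iQ$.

Applying the PL inequality along an eigenvector of $H$, at distances tending to zero, shows that every nonzero eigenvalue is at least $\mu$. Hence $Q=\phi(H)$ for the continuous function $\phi(h)=\min\{h/\mu,1\}$. It follows that $T_i$ is continuous in $(\eta,\beta,\bar x)$, as $\bar x$ ranges over the minimizers.

*Step 3: a locally uniform tail bound.* Fix rationals $\eta>0$, $\beta\in[0,1)$, $\lambda>0$, $p>0$ and $\theta\in(0,1)$, and an integer $\ell\ge1$. Let $U$ be the set of minimizers at which
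$$\mathbb E\big[(e^{\lambda\ell}\|T^{(\ell)}\|^2)^p\big]<\theta.\tag{12}$$
By Step 2, $U$ is relatively open.

Split a product of length $M$ into independent blocks of length $\ell$ and a remainder, and use $\|T_i\|\le4+\eta L$. Markov's inequality gives, uniformly on $U$,
$$\mathbb P\big(\|T^{(M)}\|^2>e^{-\lambda M}\big)=O(\theta^{M/\ell}).$$
The point $\bar x$ is determined before its run, and phase $q$ contains $q^2$ runs of length $q^2$. By Borel–Cantelli, almost surely, all sufficiently late runs of candidate $(\eta,\beta)$ with $\bar x\in U$ satisfy
$$\|T^{(M)}\|^2\le e^{-\lambda M},\tag{13}$$
where the product is formed at $\bar x$ from the samples of the run. There are countably many choices of $(\eta,\beta,\lambda,p,\theta,\ell)$, so this holds for all of them simultaneously.

Now fix a realization on which these statements hold, and a rational $\lambda>0$ with $2\inf\chi(\cdot,\cdot;x^\infty)<-\lambda$. For some $\eta,\beta,\ell$, the variable $X=e^{\lambda\ell}\|T^{(\ell)}\|^2$, formed at the fixed point $x^\infty$ from independent samples, has $\mathbb E\log X<0$. It takes finitely many values, so $\mathbb EX^p<1$ for a small rational $p>0$. By continuity we may take $\eta$ and $\beta$ rational.

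Thus $x^\infty$ lies in one of the sets $U$, and eventually so does $\bar x$. Hence (13) holds for every late run of this candidate.

*Step 4: from the linearization to the loss.* Consider such a run. Let $\tilde e_k$ solve (7) with $g_k$ replaced by $H_{i_k}\tilde e_k$, where $i_k$ is the sample used at iteration $k$, and with $\tilde e_{-1}=\tilde e_0=e_0$. The pair $(Q\tilde e_k,Q\tilde e_{k-1})$ evolves by the matrices $T_i$, so
$$\|Q\tilde e_M\|^2\le2\|T^{(M)}\|^2\|e_0\|^2 .$$

Late runs stay in a ball around $x^\infty$ on which the Hessians are $L_2$-Lipschitz for some $L_2$. Therefore $\|g_k-H_{i_k}e_k\|\le L_2\|e_k\|^2$. Subtracting the two recursions and using (10) gives $\|e_M-\tilde e_M\|\le\Gamma^M\|e_0\|^2$, with $\Gamma$ independent of $q$.

By Taylor's formula, after enlarging $\Gamma$ and using $\|e_0\|\le1$,
$$f(y^M)\le\tfrac L2\|Qe_M\|^2+L_2\|e_M\|^3\le\big(2L\|T^{(M)}\|^2+\Gamma^M\|e_0\|\big)\|e_0\|^2 .$$
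Since $M=q^2$, (11) gives $\Gamma^M\|e_0\|\le Le^{-\lambda M}$ for large $q$. With (13) and (2), we obtain
$$f(y^M)\le6\kappa\,e^{-\lambda M}f(x).$$

By Lemma 1, Markov's inequality and Borel–Cantelli, almost surely all estimates in late phases satisfy $f/2\le\hat f\le q^4f$. Lemma 3 then applies with $\vartheta=12\kappa q^4e^{-\lambda M}$, and yields (8) and (9) with $A=6\kappa$. The limit superior is therefore at most $-\lambda$. Taking the supremum over the admissible $\lambda$ proves the claim. If there is no admissible $\lambda$, the claim already follows from Step 1. □

## B Proof of Theorem 3

We may assume $\epsilon^2<2LD$, since otherwise $K_\epsilon=0$. Stop the algorithm at time $K_\epsilon$. Every iteration that is performed then starts at a point with
$$\|\nabla f(y)\|>\epsilon,\qquad\|\nabla f_i(y)\|\le\sqrt{\bar\rho}\,\|\nabla f(y)\|\quad\text{for all }i.\tag{14}$$
By smoothness, (4) and $t^2\alpha\le\alpha^2/\tau$,
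$$0\le R\le\Lambda\alpha^2\|g\|^2.\tag{15}$$
In Steps 1 and 2 we consider one run and condition on the history before it.

*Step 1: every run is short in expectation.* At an iteration starting from $y$, let $G$ be the event $\{\alpha\|g\|^2\le D\}$. Conditionally on the past, define
$$p=\mathbb P(G^c),\qquad a=\mathbb E[g1_G],\qquad h=\mathbb E[g1_{G^c}],\qquad Z=\mathbb E[4t^2\alpha\|g\|^21_G].$$
Then $\nabla f(y)=a+h$. Since $i'$ is independent of $g$ and $d$,
$$\mathbb E[f(y+d)1_G]\le(1-p)f(y)+\mathbb E[\nabla f(y)^\top d\,1_G]+\mathbb E[R1_G]-Z.\tag{16}$$
For any vector $v$ determined by the past, (4) and Young's inequality give
$$\mathbb E[v^\top d\,1_G]\le-\alpha v^\top a+\tfrac\alpha4\|v\|^2+Z.\tag{17}$$

Call the iteration *regular* if $p\le1/(2\sqrt{\bar\rho})$. In that case (14) gives $\|h\|\le\|\nabla f(y)\|/2$, so $\nabla f(y)^\top a\ge\|\nabla f(y)\|^2/2$. Using (17) with $v=\nabla f(y)$ in (16), we get
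$$\mathbb E[f(y+d)1_G]\le f(y)-\tfrac14\alpha\epsilon^2+\mathbb E[R1_G].\tag{18}$$

At any other iteration, (17) with $v=a$ gives $\mathbb E[a^\top d\,1_G]\le Z$. By Cauchy–Schwarz, $\|h\|^2\le p\,\mathbb E\|g\|^2\le2pLf(y)$. On $G$ we also have $\|d\|^2\le\alpha D$, and hence
$$h^\top d\le\sqrt{2pLf(y)\,\alpha D}\le pf(y)+\tfrac12\alpha LD .$$
The term $pf(y)$ cancels in (16), which leaves
$$\mathbb E[f(y+d)1_G]\le f(y)+\tfrac12\alpha LD+\mathbb E[R1_G].\tag{19}$$
Each such iteration ends the run with probability above $1/(2\sqrt{\bar\rho})$. Their expected number is thus at most $2\sqrt{\bar\rho}$.

Before each iteration, $S\le D$. By (15), an iteration on which $G$ occurs adds at most $\alpha\Lambda D$. So $\sum R1_G\le D+\alpha\Lambda D$ over the whole run.

If the run continues, $f(y+d)1_G$ is the loss at its next point, and otherwise it is nonnegative. We can therefore telescope (18) and (19) up to a finite horizon and let the horizon grow. The number $N_{\rm reg}$ of regular iterations satisfies
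$$\tfrac14\alpha\epsilon^2\,\mathbb EN_{\rm reg}\le f(x^0)+D+\alpha\Lambda D+\sqrt{\bar\rho}\,\alpha LD .$$
Since $2\sqrt{\bar\rho}\le4\sqrt{\bar\rho}\Lambda D/\epsilon^2$, the expected length of the run is at most
$$\frac{8D}{\alpha\epsilon^2}+\frac{12\sqrt{\bar\rho}\,\Lambda D}{\epsilon^2}.\tag{20}$$

*Step 2: runs with small steps are rarely abandoned.* Let $\alpha\le1/(\bar\rho\Lambda)$. For this step, regard the trial point of an abandoning iteration as the last point of the run. By (5) and (14), the loss along the stopped run is a nonnegative supermartingale, and
$$\mathbb E\sum\|\nabla f(y)\|^2\le2D/\alpha,$$
where the sum is over the iterations performed.

By (14) and (15), the final value of $S$ has expectation at most $2\alpha\bar\rho\Lambda D$. It therefore exceeds $D$ with probability at most $2\alpha\bar\rho\Lambda$.

The event $\alpha\|g\|^2>D$ requires $f(y)>D/(2\alpha\bar\rho L)$. By the maximal inequality for nonnegative supermartingales, this ever happens with probability at most $2\alpha\bar\rho L$. In total, the run is abandoned with probability at most $4\alpha\bar\rho\Lambda$.

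*Step 3: summing over runs.* Let $\alpha_j=2^{-j}\tau$ for $j\ge0$, and let $J$ be the first index with $\alpha_J\le1/(16\bar\rho\Lambda)$. As $\tau\Lambda>4$, we have $\alpha_J>1/(32\bar\rho\Lambda)$ and $J\le5+\log_2(\bar\rho\tau\Lambda)$.

By Step 2, run $j$ is reached with probability $\pi_j\le4^{-(j-J)_+}$. Consequently,
$$\sum_j\frac{\pi_j}{\alpha_j}\le\frac3{\alpha_J}\le96\bar\rho\Lambda,\qquad\sum_j\pi_j\le J+\frac43 .$$
Multiplying (20) by $\pi_j$ and summing proves the theorem. □

## C Proofs of the lower bounds

**Proof of Proposition 1.** If every candidate multiplies its point by $e^{-\lambda/2}$ at each iteration, all generated points have loss at least $e^{-\lambda K}f(x^0)$. This gives the first bound.

For the second, choose $j$ uniformly from $\{1,\dots,m\}$. The other candidates never move. In each run, candidate $j$ stays still until an independent random time and then jumps to zero. The probability that it has not jumped after $k$ iterations is $\min\{1,Ae^{-\lambda k}\}$, so it is $(A,\lambda)$-contractive.

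Fix the selector's internal randomness, and let $K_l$ be the number of iterations it gives to candidate $l$ when no jump occurs. As $\sum_lK_l\le K$, we have $K_j\le2K/m$ with probability at least $1/2$. If these iterations are split into runs of lengths $k_1,k_2,\dots$, no jump occurs with probability
$$\exp\Big(-\sum_l(\lambda k_l-\log A)_+\Big)\ge\min\{1,Ae^{-\lambda K_j}\}.$$
Without a jump the selector fails. Averaging gives $\delta\ge\frac12\min\{1,Ae^{-2\lambda K/m}\}$, and the second bound follows. □

**Proof of Proposition 2.** Take the components
$$\tfrac{\rho\mu}2\max\{x,0\}^2,\qquad\tfrac{\rho\mu}2\max\{-x,0\}^2,\qquad0,$$
in proportions $p_+$, $p_-$ and $1-p_+-p_-$. They are convex, and $L$-smooth because $\rho\mu\le L$. For rational $p_\pm\in[1/\rho,2/\rho]$, they form a finite sum satisfying Assumption 1.

The actual problem has $p_+=p_-=p=2/\rho$. We start from $x\ne0$ and always propose $y=-e^{4\lambda M}x$. Accepting this proposal raises $\log f$ by $8\lambda M$.

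For comparison, lower the proportion on the side of $y$ to a rational number in $[(1-10\lambda M)p,\ (1-9\lambda M)p]$. This problem is still in the class, and on it $f(y)\le e^{-\lambda M}f(x)$. The test therefore accepts there with probability at least $3/4$.

Since $1-2p\ge p$, the $\chi^2$ divergence of its single-sample law from the actual one is at most
$$\frac{2(10\lambda Mp)^2}p=\frac{400\lambda^2M^2}\rho .$$
The Kullback–Leibler divergence for $b$ samples is then at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. So the test accepts with probability at least $1/2$ on the actual problem.

An SGD step multiplies $x$ by $1-1/\kappa$ with probability $2/\rho$, and otherwise leaves it unchanged. As $\kappa\ge8$, we have $-2\log(1-1/\kappa)\le3/\kappa$. A rejection thus lowers $\log f$ by at most $6\lambda M$ in expectation.

Each round therefore increases $\log f$ by at least $4\lambda M-3\lambda M=\lambda M$ in conditional expectation. The increments are bounded, so the strong law for martingales gives $\log f\to\infty$ almost surely. □
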